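\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A roughness threshold for high minima]
{A roughness threshold for high minima of Gaussian processes with convex covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G51, 60G70.}
\keywords{Gaussian process, high minima, small-ball problem, convex covariance, L\'evy process}

\begin{abstract}
We study the correction to the large deviation behaviour of the minimum over $[0,b]$ of a stationary Gaussian process whose covariance $R$ is strictly convex on $[0,\infty)$ and vanishes at infinity. A small-ball argument of Wu, Chakrabarty and Samorodnitsky bounds this correction from above, and we ask when the bound can be reversed. Suppose that $R(0)-R(h)\sim h\exp\{c(\log 1/h)^a\}$ as $h\downarrow0$, where $0\le a\le1$, $c>0$, and $c<1$ if $a=1$. For $a\ge1/2$ the bound always has the correct order. For $a<1/2$, which includes the Brownian modulus, the correction at level $u$ can be $u^{\gamma(b)+o(1)}$ for every nondecreasing function $\gamma$ with values in $[0,2/3]$, and for no other function. If $a=1/2$ and the asymptotic relation is required only up to a factor between $1$ and $A$, the smallest possible exponent is $\min\{2/3,\,c^2/(c^2+2\log A)\}$.
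\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $(X(t),\,t\in\bbr)$ be a centered stationary Gaussian process with continuous paths and covariance function $R$. For $b>0$ put
\begin{equation}\label{e:opt}
\sigma_b^2=\min_{\nu}\int_{[0,b]}\int_{[0,b]}R(t-s)\,\nu(ds)\,\nu(dt),
\end{equation}
where $\nu$ ranges over probability measures. When $\sigma_b>0$, define the \emph{correction} $\Psi_b$ by
\[
P\Bigl(\min_{0\le t\le b}X(t)>u\Bigr)=\exp\Bigl\{-\frac{u^2}{2\sigma_b^2}-\Psi_b(u)\Bigr\}.
\]
By \cite{AMS}, $\Psi_b(u)=o(u^2)$ as $u\to\infty$. For the very smooth processes of \cite{CS}, the correction grows like a multiple of $\log u$.

Non-smooth processes were considered by Wu, Chakrabarty and Samorodnitsky \cite{WCS}. For strictly convex $R$ they showed that \eqref{e:opt} has a unique minimizer $\nu_b$, which has full support. From full support and a small-ball estimate they deduced that
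\begin{equation}\label{e:wcs}
\Psi_b(u)=O\bigl(u^{1/(1+\beta)}\bigr)\quad\text{if}\quad R(0)-R(h)=O(h^{2\beta}).
\end{equation}
They obtained a matching lower bound for Markov processes such as the Ornstein--Uhlenbeck process. Recently D\c{e}bicki, Hashorva and Novikov \cite[Proposition 2.2]{DHN} found the order $u^{1/(1+H)}$ for fractional Brownian motion with $H<1/2$, on intervals away from the origin. Both lower bounds use a density of the optimal measure that is bounded from below, and strict convexity does not supply such a density.

Our goal is to decide when the modulus $V(h)=R(0)-R(h)$ of a convex covariance determines the order of $\Psi_b$, and to find the possible exponents when it does not. Throughout we assume that
\begin{equation}\label{e:convex}
R\text{ is continuous and strictly convex on }[0,\infty),\qquad \lim_{t\to\infty}R(t)=0 .
\end{equation}
We compare $V$ with a gauge
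\[
\omega(h)=h\exp\{\phi(\log 1/h)\},\qquad 0<h\le1 .
\]
Here $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing, concave, continuously differentiable on $(0,\infty)$, and such that the limits
\begin{equation}\label{e:theta}
1-2\beta=\lim_{s\to\infty}\phi'(s)\in[0,1),\qquad \theta=\lim_{s\to\infty}\phi(s)\phi'(s)\in[0,\infty]
\end{equation}
exist. Thus $\omega$ is regularly varying at zero with index $2\beta\in(0,1]$. Moreover $\phi(s)^2/s\to2\theta$, so $\beta=1/2$ whenever $\theta<\infty$. For $1\le A<\infty$, let $\cR(\phi,A)$ be the class of covariance functions satisfying \eqref{e:convex} and
\[
1\le\liminf_{h\downarrow0}\frac{V(h)}{\omega(h)}\le\limsup_{h\downarrow0}\frac{V(h)}{\omega(h)}\le A .
\]
In this class the argument behind \eqref{e:wcs} gives $\Psi_b(u)=O(n(u))$, where $n(u)=u^{1/(1+\beta)+o(1)}$ is defined for large $u$ as the large solution of
\[
n=u\sqrt{\omega(1/n)} .
\]
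We prove the following dichotomy.

\begin{itemize}
\item If $\theta>2\log A$, then $\Psi_b(u)\asymp n(u)$ for every $R\in\cR(\phi,A)$ and every $b>0$ (Theorem \ref{t:rigid}).
\item If $\theta\le2\log A$, put
\begin{equation}\label{e:gamma}
\gamma_*=\frac{\theta}{\theta+\log A}\qquad(\gamma_*=0\text{ if }\theta=0).
\end{equation}
A function $\gamma$ on $(0,\infty)$ satisfies $\Psi_b(u)=u^{\gamma(b)+o(1)}$ for all $b$, for some $R\in\cR(\phi,A)$, if and only if it is nondecreasing and takes values in $[\gamma_*,2/3]$ (Theorems \ref{t:lower} and \ref{t:construct}).
\end{itemize}

In particular, the exponent in \eqref{e:wcs} is attained by every covariance satisfying \eqref{e:convex} with $V(h)\asymp h^{2\beta}$, $0<\beta<1/2$. When $V(h)\sim h$, the exponent can be anything in $[0,2/3]$, and for a single process it can increase with the length of the interval in an arbitrary way. The transition takes place at the moduli $h\exp\{c\sqrt{\log1/h}\}$. The small-ball probabilities in the supremum norm do not detect it: their logarithms have the same order throughout $\cR(\phi,A)$. The covariances in our examples have a purely atomic second derivative, and some such singularity is necessary (Remark \ref{r:smooth}).

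The threshold has the following origin. The measure $\nu_b$ is the law of a functional of the symmetric L\'evy process with L\'evy measure $R''$. Jumps of size $e^{-s}$, arriving at a rate of about $e^{\phi(s)}$, smooth this law over a range of scales of logarithmic length $\phi(s)/2$. The condition on $V$ allows consecutive jump sizes to be $(\log A)/\phi'(s)$ apart on the logarithmic scale, but no further. The ratio of these lengths tends to $\theta/(2\log A)$. When it is less than one, it is the least possible dimension of the smoothed law.

Problem \eqref{e:opt} for convex kernels goes back to H\'ajek \cite{Hajek}. Gatheral, Schied and Slynko \cite{GSS} computed the minimizer for the triangular kernel, where it has finite support. Alfonsi and Schied \cite{AS} asked for which convex kernels the minimizer is absolutely continuous in $(0,b)$, and proved this for completely monotone kernels with $R''(0+)<\infty$. Theorem \ref{t:rigid} gives a sufficient condition that involves only the size of $V$. The functional that we use is familiar from the duality between absorbing and reflecting barriers \cite{Siegmund}, and we claim no novelty for it. Lacunary L\'evy measures with singular marginals go back to Orey \cite{Orey}, and marginals whose dimension changes with time to Rubin \cite{Rubin}. Our Fourier estimate combines truncated second moments, as in Kallenberg \cite{Kallenberg}, with level sets of the characteristic exponent, as in Hal\'asz \cite{Halasz}.

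Section \ref{sec:measure} describes the optimal measure, and Section \ref{sec:tails} relates the correction to the concentration of that measure. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:construct} constructs processes with prescribed exponents, and Section \ref{sec:examples} contains examples. Constants $c,C\in(0,\infty)$ may change from line to line and never depend on $u$.

\section{The optimal measure and a L\'evy process}\label{sec:measure}

Condition \eqref{e:convex} holds if and only if
\begin{equation}\label{e:mix}
R(t)=\int_{(0,\infty)}(r-|t|)_+\,\Pi(dr)
\end{equation}
for a measure $\Pi=R''$ that has a finite first moment and charges every open subinterval of $(0,\infty)$. In that case
\begin{equation}\label{e:V}
V(h)=\int\min(r,h)\,\Pi(dr)=\int_0^h\Pi((r,\infty))\,dr .
\end{equation}
Let $(\xi_t,\,t\ge0)$ be the L\'evy process that is the sum of its jumps, the jumps $r$ and $-r$ each occurring at rate $\Pi(dr)$. Its expected total variation on $[0,t]$ is $2R(0)t$, and
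\[
Ee^{i\lambda\xi_t}=e^{-t\psi(\lambda)},\qquad \psi(\lambda)=\int|1-e^{i\lambda r}|^2\,\Pi(dr).
\]
Write $\underline\xi_t=\inf_{s\le t}\xi_s$, and define
\[
f(t)=\max\{b-\xi_t,\,-\underline\xi_t\},\qquad \zeta_b=\inf_{t\ge0}f(t)\in[0,b].
\]
Let $T$ be the time of the first jump of absolute size greater than $b$. It is exponentially distributed, and
\begin{equation}\label{e:stop}
\zeta_b=\begin{cases}
\inf_{t<T}f(t)&\text{if this jump is negative},\\[2pt]
\min\bigl\{\inf_{t<T}f(t),\,-\inf_{t<T}\xi_t\bigr\}&\text{if it is positive}.
\end{cases}
\end{equation}
Indeed, $f(t)\ge-\underline\xi_T$ for $t\ge T$. In the first case $-\underline\xi_T\ge f(T-)$, and in the second case $f(T)=-\underline\xi_T=-\inf_{t<T}\xi_t$.

\begin{theorem}\label{t:rep}
Under \eqref{e:convex}, the optimal measure $\nu_b$ is the law of $\zeta_b$, and
\begin{equation}\label{e:pot}
\int R(t-s)\,\nu_b(ds)=\sigma_b^2,\qquad 0\le t\le b .
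\end{equation}
\end{theorem}

\begin{proof}
Let $\nu$ be the law of $\zeta_b$ and $F$ its distribution function. Suppose first that $\Pi$ is finite, requiring for the moment only that it charges $(b,\infty)$. The paths of $\xi$ are then step functions, so for every real $x$,
\begin{equation}\label{e:exit}
\zeta_b\le x\iff x+\xi\text{ enters }[b,\infty)\text{ before it enters }(-\infty,0).
\end{equation}
Conditioning on the first jump gives
\[
\int\bigl[F(x+r)+F(x-r)-2F(x)\bigr]\,\Pi(dr)=0,\qquad 0\le x<b .
\]
Since
\[
\int(r-|t-s|)_+\,\nu(ds)=\int_t^{t+r}F(x)\,dx-\int_{t-r}^tF(x)\,dx,
\]
the Lipschitz function $t\mapsto\int R(t-s)\,\nu(ds)$ has derivative zero almost everywhere in $[0,b]$. It is therefore constant there.

For general $\Pi$, delete the jumps of absolute size at most $\delta$ and let $\delta\downarrow0$. The truncated paths converge uniformly on $[0,T]$, so the variables $\zeta_b$ converge by \eqref{e:stop}. The kernels \eqref{e:mix} converge uniformly. Hence the potential of $\nu$ is again constant on $[0,b]$.

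It follows that the double integral in \eqref{e:opt} for any probability measure $\nu'$ is the sum of those for $\nu$ and for $\nu'-\nu$. The last one is nonnegative, so $\nu$ is optimal and the constant is $\sigma_b^2$. The minimizer is unique by \cite[Theorem 2.1]{WCS}.
\end{proof}

We need three consequences of this representation. The first compares different intervals.

\begin{lemma}\label{l:compare}
If $b<b'\le2b$, then $\nu_b(\cdot)\le2\nu_{b'}(\cdot)+2\nu_{b'}(\,\cdot+b'-b)$.
\end{lemma}

\begin{proof}
Inequalities between measures survive weak limits, so by the truncation above we may assume that $\Pi$ is finite and use \eqref{e:exit}. Let $x<y<x+b$. On the event $\{x<\zeta_b\le y\}$, the path $x+\xi$ leaves $[0,b)$ downwards at a time $\tau_1$, and $y+\xi$ leaves it upwards at a time $\tau_2\ne\tau_1$.

Suppose that $\tau_1<\tau_2$. With conditional probability $1/2$, the increments after $\tau_2$ leave $(-b,b)$ upwards. Then $y+\xi$ reaches $[2b,\infty)$ without becoming negative, and so $x<\zeta_{b'}\le y$.

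Suppose that $\tau_2<\tau_1$. With conditional probability $1/2$, the increments after $\tau_1$ leave $(-b,b)$ downwards. Then $x+\xi$ enters $(-\infty,-b)$ before $[b,\infty)$, and so $x<\zeta_{b'}-(b'-b)\le y$.

Adding the two cases proves the inequality on $(x,y]$, and hence on all Borel sets.
\end{proof}

The other two lemmas show that $\nu_b$ inherits regularity from the small jumps and from the large jumps, respectively.

\begin{lemma}\label{l:small}
For $0<\vep<b/2$ and $t>0$ let
\[
\mu_{\vep,t}(\cdot)=P\Bigl(\zeta_b\in\cdot\cap[\vep,b-\vep],\ \sup_{s\le t}|\xi_s|<\vep\Bigr).
\]
Then $\mu_{\vep,t}\le\nu_b*\cL(\xi_t)$, where $\cL(\xi_t)$ is the law of $\xi_t$. As $t\downarrow0$, the measure $\mu_{\vep,t}$ increases to the restriction of $\nu_b$ to $[\vep,b-\vep]$, which is nonzero.
\end{lemma}

\begin{proof}
Let $\zeta'$ be the functional $\zeta_b$ of the path $(\xi_{t+s}-\xi_t,\,s\ge0)$. It has law $\nu_b$, it is independent of $\xi_t$, and
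\[
\zeta_b=\min\Bigl\{\inf_{s\le t}f(s),\ \max\{-\underline\xi_t,\ \zeta'-\xi_t\}\Bigr\}.
\]
On the event defining $\mu_{\vep,t}$ we have $-\underline\xi_t<\zeta_b<\inf_{s\le t}f(s)$, so $\zeta_b=\zeta'-\xi_t$ there. The inequality follows from the symmetry of $\xi_t$. The last assertion follows from the right continuity of $\xi$ and the full support of $\nu_b$.
\end{proof}

\begin{lemma}\label{l:large}
Let $0<\vep<b/4$, and let $\pi\le\Pi$ be a nonzero measure of mass at most one carried by $[2\vep,b-2\vep]$. Then $\nu_b\ge c\,\vep^2\,\pi*\rho$ for some probability measure $\rho$, where $c>0$ depends only on $R$ and $b$.
\end{lemma}

\begin{proof}
Split $\xi$ into independent processes $\xi^{(1)},\xi^{(2)},\xi^{(3)}$, corresponding to $\pi$, to the restriction of $\Pi$ to $(b,\infty)$, and to the rest of $\Pi$. Put $\tau=\vep/(4R(0))$. Let $G$ be the event that, on $[0,\tau]$,
\begin{itemize}
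\item $\xi^{(1)}$ has exactly one jump, which is negative and occurs at a time $T_1<\tau/2$;
\item $\xi^{(2)}$ has exactly one jump, which is positive and occurs at a time $T>\tau/2$;
\item $|\xi^{(3)}|\le\vep$.
\end{itemize}
By Markov's inequality for the total variation, the last condition has probability at least $1/2$. Hence $P(G)\ge c\vep^2\|\pi\|$, where $\|\pi\|$ is the mass of $\pi$.

Write $-J$ for the jump of $\xi^{(1)}$. On $G$,
\[
-\inf_{t<T}\xi_t=J-\inf_{T_1\le t<T}\xi^{(3)}_t\le b-\vep\le\inf_{t<T}f(t).
\]
By \eqref{e:stop}, $\zeta_b=J-\inf_{T_1\le t<T}\xi^{(3)}_t$ on $G$. Given $G$, the two terms are independent and $J$ has law $\pi/\|\pi\|$.
\end{proof}

\section{Tails of the minima}\label{sec:tails}

From now on $R\in\cR(\phi,A)$. As in \cite{WCS}, the Cameron--Martin formula and \eqref{e:pot} give
\begin{equation}\label{e:cm}
e^{-\Psi_b(u)}=E\Bigl[\exp\Bigl\{-\frac{u}{\sigma_b^2}\int X\,d\nu_b\Bigr\};\ \min_{[0,b]}X>0\Bigr].
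\end{equation}
In particular $\Psi_b(u)\ge\log2$ for $u>0$. We use three standard Gaussian inequalities; see \cite{Ledoux,LS}.

\begin{itemize}
\item \emph{The shift inequality.} If $K$ is a symmetric Borel set and $w$ belongs to the reproducing kernel Hilbert space $H$ of $X$ on $[0,b]$, then $P(X\in w+K)\ge e^{-\|w\|_H^2/2}P(X\in K)$.
\item \emph{The Khatri--\v{S}id\'ak inequality.} If $K$ is closed, convex and symmetric, then $P(X\in K,\,|X(t)|\le a)\ge P(X\in K)P(|X(t)|\le a)$.
\item \emph{Talagrand's small-ball bound.} Suppose that $N(\vep)$ bounds the covering numbers of $[0,b]$ in the metric $\|X(t)-X(s)\|_2$, and that $c_1N(\vep)\le N(\vep/2)\le c_2N(\vep)$ for small $\vep$, with $c_1>1$. Then $P(\sup_{s,t}|X(t)-X(s)|\le\vep)\ge e^{-CN(\vep)}$ for small $\vep$.
\end{itemize}

Restricting \eqref{e:cm} to the event $\{0<X<2w\}$ and using the shift inequality, we obtain for every positive $w\in H$
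\begin{equation}\label{e:shift}
\Psi_b(u)\le\frac{2u}{\sigma_b^2}\int w\,d\nu_b+\frac12\|w\|_H^2-\log P\bigl(|X|<w\text{ on }[0,b]\bigr).
\end{equation}

By \eqref{e:mix} we can realize the process as $X(t)=W(\{(x,r):x\le t<x+r\})$, where $W$ is a white noise with control measure $dx\,\Pi(dr)$. The region $\{t-h<x\le t<x+r\}$ has measure $V(h)$ and does not enter $X(s)$ for $s\le t-h$. Therefore
\begin{equation}\label{e:lnd}
\operatorname{Var}\bigl(X(t)\mid X(s),\,s\le t-h\bigr)\ge V(h).
\end{equation}
Put $p=\Pi((b+1,\infty))>0$, and note that $V(h)\ge ph$ for $h\le b$. For $t\in[0,b]$, the region $\{-1\le x\le t,\ r>b+1\}$ contributes to $X$ an independent summand $\sqrt p\,B(t+1)$, with $B$ a Brownian motion. Hence every Lipschitz function $w$ on $[0,b]$ belongs to $H$, and
\begin{equation}\label{e:rkhs}
\|w\|_H^2\le p^{-1}\Bigl(w(0)^2+\int_0^bw'(t)^2\,dt\Bigr).
\end{equation}

\begin{lemma}\label{l:gauss}
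Let $\mu\le\nu_b$ have mass $m>0$, and let $q$ be the quantile function of $\mu/m$. Let the integer $n\ge1$ and $h>0$ satisfy
\begin{equation}\label{e:cond}
um\sqrt{V(h)}\ge e\,\sigma_b^2\,n .
\end{equation}
Suppose that, for every $v\in(0,1)$, some $N$ of the points $q((i+v)/n)$, $0\le i<n$, are at mutual distances at least $h$. Then $\Psi_b(u)\ge N$.

In particular, $\Psi_b(u)\ge n$ if \eqref{e:cond} holds and $\mu(I)<m/n$ for all closed intervals $I$ of length $h$.
\end{lemma}

\begin{proof}
Put $a=um/(\sigma_b^2n)$. By \eqref{e:cm} and Jensen's inequality,
\[
e^{-\Psi_b(u)}\le E\exp\Bigl\{-\frac u{\sigma_b^2}\int|X|\,d\mu\Bigr\}
\le\int_0^1E\exp\Bigl\{-a\sum_{i=0}^{n-1}\Bigl|X\Bigl(q\Bigl(\frac{i+v}n\Bigr)\Bigr)\Bigr|\Bigr\}\,dv .
\]
A normal variable $Z$ with any mean and with variance at least $V(h)$ satisfies
\[
Ee^{-a|Z|}\le\frac{2}{a\sqrt{2\pi V(h)}}\le e^{-1}.
\]
Keep only the $N$ separated points and condition successively, using \eqref{e:lnd}. This bounds the integrand by $e^{-N}$. For the last statement, note that the closed interval between two consecutive points has $\mu$-measure at least $m/n$.
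\end{proof}

The next proposition is essentially the argument of \cite{WCS}, carried out for the gauge $\omega$.

\begin{proposition}\label{p:ac}
We have $\Psi_b(u)=O(n(u))$. If $\nu_b$ is not singular with respect to the Lebesgue measure, then $\Psi_b(u)\asymp n(u)$.
\end{proposition}

\begin{proof}
Talagrand's bound applies with the regularly varying function $N(\vep)=C/\omega^{-1}(\vep^2)$. Together with the Khatri--\v{S}id\'ak inequality for $X(0)$, it gives
\begin{equation}\label{e:ball}
-\log P\Bigl(\max_{[0,b]}|X|<\vep\Bigr)\le\frac{C}{\omega^{-1}(\vep^2)}\qquad\text{for small }\vep .
\end{equation}
The first claim follows from \eqref{e:shift} with the constant function $w=n(u)/u=\sqrt{\omega(1/n(u))}$.

If $\nu_b$ is not singular, it dominates a measure $\mu$ of mass $m>0$ with a density bounded by some $D$. Apply Lemma \ref{l:gauss} with $n=\lfloor\delta n(u)\rfloor$, $0<\delta<1$, and $h=m/(2Dn)$. For large $u$, regular variation gives $u\sqrt{V(h)}\ge c\,u\sqrt{\omega(1/n(u))}=c\,n(u)$, with $c$ independent of $\delta$. Thus \eqref{e:cond} holds if $\delta$ is small.
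\end{proof}

For singular optimal measures we use the quantization cost
\[
Q_b(u)=\inf_\Lambda\Bigl\{\#\Lambda+u\int\dist(t,\Lambda)^{1/2}\,\nu_b(dt)\Bigr\},
\]
where $\Lambda$ ranges over the nonempty finite subsets of $\bbr$. Related entropy quantities govern small deviations with respect to fractal measures; see \cite{LLS}.

\begin{theorem}\label{t:quant}
If $R\in\cR(\phi,A)$ and $\beta=1/2$, then
\[
\log\Psi_b(u)=\log Q_b(u)+o(\log u),\qquad u\to\infty .
\]
\end{theorem}

\begin{proof}
We first bound $\Psi_b$ from above. Fix $\vep\in(0,1/2)$. Since $V(h)=h^{1+o(1)}$, there is $C_0$ such that the symmetric convex event
\[
\bigl\{|X(t)-X(s)|\le C_0|t-s|^{1/2-\vep}\text{ for all }s,t\in[0,b]\bigr\}
\]
has probability at least $1/2$. Let $\Lambda$ be a finite set, which we may take inside $[0,b]$, and put
\[
\varrho(t)=u^{-2}+\dist(t,\Lambda),\qquad w=(2+C_0)\,u^{2\vep}\varrho^{1/2}.
\]
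If the above event occurs and $|X|\le1/u$ on $\Lambda$, then $|X|<w$ on $[0,b]$. By the Khatri--\v{S}id\'ak inequality, for large $u$,
\[
-\log P(|X|<w\text{ on }[0,b])\le C\,\#\Lambda\,\log u .
\]
Since $\int_0^bdt/\varrho(t)\le2\,\#\Lambda\,\log(1+bu^2)$, inequality \eqref{e:rkhs} gives $\|w\|_H^2\le Cu^{4\vep}\,\#\Lambda\,\log u$. Finally,
\[
u\int w\,d\nu_b\le Cu^{2\vep}\Bigl(1+u\int\dist(t,\Lambda)^{1/2}\,\nu_b(dt)\Bigr).
\]
These constants do not depend on $\Lambda$, so \eqref{e:shift} yields $\Psi_b(u)\le Cu^{5\vep}Q_b(u)$.

For the opposite bound, let $q$ be the quantile function of $\nu_b$, with $q(0)=0$ and $q(1)=b$. Consider the intervals
\[
J_{j,i}=\bigl[q(i2^{-j}),\,q((i+1)2^{-j})\bigr],\qquad j\ge0,\quad 0\le i<2^j .
\]
Call $J_{j,i}$ heavy if $u2^{-j}\sqrt{p|J_{j,i}|}\ge e\sigma_b^2$. Heavy intervals occur only at levels $j\le C\log u$.

At a level where they occur, apply Lemma \ref{l:gauss} with $\mu=\nu_b$, $n=2^j$ and $h=(e\sigma_b^2n/u)^2/p\le b$. The point $q((i+v)/n)$ lies in $J_{j,i}$, and heavy intervals have length at least $h$. The points belonging to every second heavy interval are therefore $h$-separated. Hence each level contains at most $2\Psi_b(u)$ heavy intervals.

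Start from $J_{0,0}$ and split each heavy interval into its two children, until no heavy interval is left. This produces $L\le1+C\Psi_b(u)\log u$ intervals. Let $\Lambda$ be the set of their left endpoints. Then
\[
u\int\dist(t,\Lambda)^{1/2}\,\nu_b(dt)=u\int_0^1\dist(q(v),\Lambda)^{1/2}\,dv\le\sum u2^{-j}|J_{j,i}|^{1/2}\le CL,
\]
where the sum is over these $L$ intervals. Thus $Q_b(u)\le C\Psi_b(u)\log u$ for large $u$.
\end{proof}

\section{Lower bounds for the correction}\label{sec:lower}

The next lemma turns the condition on $V$ into ranges of frequencies on which $\psi$ is large.

\begin{lemma}\label{l:scales}
Let $R\in\cR(\phi,A)$, let $d>0$ satisfy $2d\log A<\theta$, and let $0<\eta<1$. For all large $s$ there is $x\in[s,\,s+\phi(s)/(2d)]$ such that
\[
\psi(e^z)\ge x^3\qquad\text{for all }z\in[x-\eta\phi(x)/2,\,x].
\]
\end{lemma}

\begin{proof}
Since $\theta>0$, we have $c\sqrt s\le\phi(s)\le s$ for large $s$. Put $g=\phi(s)/(2d)$ and choose a finite $\theta'\in(2d\log A,\theta)$. For large $s$,
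\[
\phi(s+g)^2\ge\phi(s)^2+2\theta'g=\phi(s)^2+\theta'\phi(s)/d .
\]
Consequently
\[
\liminf_{s\to\infty}\bigl(\phi(s+g)-\phi(s)\bigr)\ge\frac{\theta'}{2d}>\log A .
\]
By the definition of $\cR(\phi,A)$, the function $\ell(s)=e^sV(e^{-s})$ therefore satisfies $\log\ell(s+g)-\log\ell(s)\ge c>0$ for large $s$. By \eqref{e:V}, $\ell$ is locally Lipschitz, with $\ell'(x)=e^x\int_{(0,e^{-x}]}r\,\Pi(dr)$ almost everywhere. Hence some $x\in[s,s+g]$ satisfies
\begin{equation}\label{e:first}
\int_{(0,e^{-x}]}r\,\Pi(dr)\ge\frac{c\,e^{-x}\ell(x)}{g}\ge\frac{c'}{x}\,e^{\phi(x)-x}.
\end{equation}

Put $y=(2/\beta)\log x$. Since $\phi'\le1-\beta$ eventually, the part of this integral over $r\le e^{-x-y}$ is at most
\[
V(e^{-x-y})\le2Ae^{\phi(x+y)-x-y}\le2Ax^{-2}e^{\phi(x)-x}.
\]
This is less than half of the right side of \eqref{e:first} when $s$ is large. It follows that
\[
\int_{(0,e^{-x}]}r^2\,\Pi(dr)\ge c\,x^{-1-2/\beta}e^{\phi(x)-2x}.
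\]
We have $|1-e^{i\lambda r}|^2\ge\lambda^2r^2/2$ when $|\lambda r|\le1$. For $z$ in the stated range this gives
\[
\psi(e^z)\ge c\,x^{-1-2/\beta}e^{\phi(x)-2(x-z)}\ge c\,x^{-1-2/\beta}e^{(1-\eta)\phi(x)},
\]
which exceeds $x^3$ for large $x$ because $\phi(x)\ge c\sqrt x$.
\end{proof}

\begin{theorem}\label{t:rigid}
Suppose that $\theta>2\log A$. For every $R\in\cR(\phi,A)$ and every $b>0$, the measure $\nu_b$ is absolutely continuous on $(0,b)$, and
\[
\Psi_b(u)\asymp n(u),\qquad u\to\infty .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:scales} with some $d>1$ and with $\eta=1/d$. The point $s$ lies in $[x-\eta\phi(x)/2,x]$, so $\psi(e^s)\ge s^3$ for all large $s$. Thus $e^{-t\psi}$ is integrable and $\xi_t$ has a density, for every $t>0$. By Lemma \ref{l:small}, the restriction of $\nu_b$ to $[\vep,b-\vep]$ is a nonzero increasing limit of absolutely continuous measures. The theorem now follows from Proposition \ref{p:ac}.
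\end{proof}

In the remaining case, define the exponents
\[
\underline\gamma(b)=\liminf_{u\to\infty}\frac{\log\Psi_b(u)}{\log u},\qquad
\overline\gamma(b)=\limsup_{u\to\infty}\frac{\log\Psi_b(u)}{\log u}.
\]
Put $d_*=\theta/(2\log A)$, with $d_*=0$ if $\theta=0$. The number in \eqref{e:gamma} is then $\gamma_*=2d_*/(2d_*+1)$.

\begin{theorem}\label{t:lower}
Suppose that $\theta\le2\log A$ and $R\in\cR(\phi,A)$. Then $\underline\gamma$ and $\overline\gamma$ are nondecreasing, and
\[
\gamma_*\le\underline\gamma(b)\le\overline\gamma(b)\le2/3,\qquad b>0 .
\]
\end{theorem}

\begin{proof}
Here $\beta=1/2$, so the upper bound follows from Proposition \ref{p:ac}. Let $b<b'\le2b$. Replacing a set $\Lambda$ by $\Lambda\cup(\Lambda+b-b')$ and using Lemma \ref{l:compare}, we get $Q_b(u)\le4Q_{b'}(u)$. Theorem \ref{t:quant} then gives the monotonicity.

The lower bound is trivial if $\theta=0$, since $\Psi_b\ge\log2$. Let $\theta>0$, so that $\phi(s)\sim\sqrt{2\theta s}$. Fix $d\in(0,d_*)$ and $\eta\in(0,1)$, and put $d'=\eta^2d<1$.

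Starting from a large $x_0$, let $x_{j+1}$ be the point given by Lemma \ref{l:scales} for $s=x_j+x_j^{1/4}$. The gaps $\delta_j=x_{j+1}-x_j$ satisfy
\[
\delta_j\to\infty,\qquad \delta_j=o(x_j),\qquad \delta_j\le(1+o(1))\frac{\phi(x_{j+1})}{2d}.
\]
Hence, for all large $j$,
\begin{equation}\label{e:forbid}
\psi(e^z)\ge x_{j+1}^3\qquad\text{for }x_{j+1}-d'\delta_j\le z\le x_{j+1}.
\end{equation}

Choose $t>0$ for which the measure $\mu=\mu_{b/3,t}$ of Lemma \ref{l:small} is nonzero. For large $S$ let $U=\{\lambda:t\psi(\lambda)\le S\}$. Let $M(z)$ be the supremum of the Lebesgue measure of $U\cap I$ over the intervals $I$ of length $e^z$.

The function $\sqrt\psi$ is even and subadditive, so $\psi(\lambda-\lambda')\le4S/t$ for $\lambda,\lambda'\in U$. If $x_j\ge\sqrt S$, then by \eqref{e:forbid} no two points of $U$ are at a distance between $e^{x_{j+1}-d'\delta_j}$ and $e^{x_{j+1}}$. The part of $U$ in an interval of the larger length is thus contained in an interval of the smaller length. Covering the latter by intervals of length $e^{x_j}$ gives
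\[
M(x_{j+1})\le M(x_{j+1}-d'\delta_j)\le2e^{(1-d')\delta_j}M(x_j).
\]
Iterate this from the first $x_j\ge\sqrt S$, where $M(x_j)\le e^{x_j}=e^{o(S)}$, to the first $x_j\ge S$, which equals $S+o(S)$. There are $o(S)$ steps, and so
\[
M(S)\le e^{(1-d')S+o(S)}.
\]

Esseen's concentration inequality \cite{Esseen}, with $h=e^{-S}$, now gives
\[
\sup_aP(a\le\xi_t\le a+h)\le Ch\int_{-1/h}^{1/h}e^{-t\psi(\lambda)}\,d\lambda\le Ch\,(2M(S)+2)\le h^{d'-o(1)}.
\]
The number $d'$ can be taken arbitrarily close to $d_*$. By Lemma \ref{l:small}, for each $d\in(0,d_*)$ we therefore have $\mu(I)\le C|I|^d$ for all intervals $I$.

Apply Lemma \ref{l:gauss} with $h=cn^{-1/d}$ and $c$ small. Since $V(h)\ge ph$, we obtain $\Psi_b(u)\ge n$ whenever $u\ge Cn^{1+1/(2d)}$. Thus $\underline\gamma(b)\ge2d/(2d+1)$, and it remains to let $d\uparrow d_*$.
\end{proof}

\section{Processes with prescribed exponents}\label{sec:construct}

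We now show that Theorem \ref{t:lower} lists all the restrictions on the exponent.

\begin{theorem}\label{t:construct}
Suppose that $\theta\le2\log A$, and let $\gamma:(0,\infty)\to[\gamma_*,2/3]$ be nondecreasing. There is $R\in\cR(\phi,A)$ such that, for every $b>0$,
\[
P\Bigl(\min_{0\le t\le b}X(t)>u\Bigr)=\exp\Bigl\{-\frac{u^2}{2\sigma_b^2}-u^{\gamma(b)+o(1)}\Bigr\},\qquad u\to\infty .
\]
\end{theorem}

\begin{proof}
Define $d(b)\in[d_*,1]$ by $\gamma(b)=2d(b)/(2d(b)+1)$. We construct $\Pi=\Pi_0+\Pi_1$. The measure $\Pi_0$ produces the required modulus while smoothing as little as possible. The finite measure $\Pi_1$ places sets of approximate dimension $d(b)$ just below $b$, where they cannot affect shorter intervals.

\smallskip
\emph{Step 1: the covariance.} Put $\kappa=(\log A)^2/(2\theta)$ if $\theta>0$, and $\kappa=1$ if $\theta=0$. Let
\[
s_k=\kappa k^2,\qquad h_k=e^{-s_k},\qquad g_k=s_k-s_{k-1}.
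\]
Then
\begin{equation}\label{e:blocks}
\limsup_{k\to\infty}\bigl(\phi(s_{k+1})-\phi(s_k)\bigr)\le\log A,\qquad \phi(s_{k+1})=2d_*g_k+o(k).
\end{equation}
For $\theta>0$ this follows from $\phi(s)\sim\sqrt{2\theta s}$ and $\phi'(s)\sim\sqrt{\theta/(2s)}$. For $\theta=0$ it follows from $\phi(s)=o(\sqrt s)$ and $\phi'(s)\le\phi(s)/s$.

Let $b_1,b_2,\dots$ be distinct points, dense in $(0,\infty)$, that include all the discontinuities of $\gamma$. For $k\ge1$ let $j=j(k)$ be such that $k$ is an odd multiple of $2^{j-1}$, and let $k_0=\lfloor\sqrt k\rfloor$. Call $k$ admissible if $h_{k_0}\le1/(2k)$ and the interval $[b_j-1/k,\,b_j)$ contains none of the points $0,b_1,\dots,b_{j-1}$. For each $j$, all large $k$ with $j(k)=j$ are admissible.

For admissible $k$ put
\[
D_k=\Bigl\{b_j-\frac1k+\sum_{l=k_0+1}^kx_lh_l:\ x_l\in{\mathbb Z},\ 0\le x_l<\bigl\lfloor e^{d(b_j)g_l}\bigr\rfloor\Bigr\}.
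\]
The digits satisfy $x_lh_l\le h_{l-1}-h_l$, so
\begin{equation}\label{e:digits}
\sum_{l>L}x_lh_l\le h_L-h_k,\qquad L\le k .
\end{equation}
Hence different digit sequences give points at distance at least $h_k$, and
\[
D_k\subset\Bigl[b_j-\frac1k,\ b_j-\frac1{2k}\Bigr],\qquad \log\#D_k=d(b_j)s_k+O(k).
\]
Let $\pi_k$ be the uniform measure on $D_k$ with total mass $e^{-k^{3/2}}/(1+b_j)$, and let $\Pi_1$ be the sum of the $\pi_k$ over admissible $k$. Then $\|\Pi_1\|<1$, the first moment of $\Pi_1$ is finite, and $\Pi_1$ charges every open subinterval of $(0,\infty)$.

Define $\Pi_0=\sum_{k\ge1}a_k\delta_{h_k}$, where the numbers $a_k\ge0$ are given by
\[
a_1+\dots+a_k=e^{\phi(s_{k+1})}-\|\Pi_1\| .
\]
This measure also has a finite first moment. Thus \eqref{e:mix}, with $\Pi=\Pi_0+\Pi_1$, defines a covariance satisfying \eqref{e:convex}.

For $s_k<x\le s_{k+1}$ we have $\Pi((e^{-x},\infty))=e^{\phi(s_{k+1})}-o(1)$. By \eqref{e:blocks}, this lies between $(1-o(1))e^{\phi(x)}$ and $(A+o(1))e^{\phi(x)}$. Since $\phi'\to0$, we have $\int_0^he^{\phi(\log1/r)}\,dr\sim\omega(h)$. So \eqref{e:V} shows that $R\in\cR(\phi,A)$.

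In Steps 2 and 3 we fix $b=b_i$ and write $d=d(b)$.

\smallskip
\emph{Step 2: the lower bound.} We may assume that $d>0$. For large $k$ with $j(k)=i$, apply Lemma \ref{l:large} with $\pi=\pi_k$ and $\vep=1/(4k)$. It gives a measure $\mu\le\nu_b$ of mass $m=e^{-o(s_k)}$ such that $\mu(I)\le m/\#D_k$ for every interval $I$ of length $h_k/2$.

Lemma \ref{l:gauss}, with $n=\#D_k-1$ and $h=h_k/2$, now shows that for each $\delta>0$ and all large such $k$,
\[
\log\Psi_b(u)\ge(d-\delta)s_k\qquad\text{whenever}\qquad\log u\ge(d+1/2+\delta)s_k .
\]
The indices with $j(k)=i$ form an arithmetic progression, so the ratios of the successive values $s_k$ tend to one. Therefore $\underline\gamma(b)\ge d/(d+1/2)=\gamma(b)$.

\smallskip
\emph{Step 3: the upper bound.} We first identify the measures $\pi_k$ that charge $(0,b]$. If $b_{j(k)}>b$ and $j(k)>i$, then $D_k\subset(b,\infty)$ by admissibility. If $b_{j(k)}>b$ and $j(k)<i$, the same holds for all but finitely many $k$. In all other cases $d(b_{j(k)})\le d$. There is thus a constant $C_1$ such that the digits in all the sets $D_k$ that meet $(0,b]$ satisfy
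\begin{equation}\label{e:digitbound}
x_l\le C_1e^{dg_l}.
\end{equation}

Write $\xi=\sum_lh_lN_l+\xi'$. Here $N_l$ is a continuous time random walk that makes each of the steps $\pm1$ at rate $a_l$, and $\xi'$ is the compound Poisson process corresponding to $\Pi_1$. For a large integer $K$, let $G_K$ be the event that
\begin{itemize}
\item[(i)] $T\le K^3$, with $T$ as in \eqref{e:stop};
\item[(ii)] $\xi'$ has at most $K^4$ jumps in $[0,K^3]$, and none of them comes from a measure $\pi_k$ with $k>K^{3/2}$;
\item[(iii)] $\sup_{t\le K^3}|N_l(t)|\le K^4\sqrt{1+a_l}$ for all $l\le K$.
\end{itemize}
Condition (i) fails with probability $e^{-cK^3}$. Condition (ii) fails with probability at most
\[
e^{-K^4+4K^3}+2K^3\sum_{k>K^{3/2}}e^{-k^{3/2}} .
\]
For $\lambda=(1+a_l)^{-1/2}$ we have $Ee^{\lambda N_l(t)}=\exp\{2a_lt(\cosh\lambda-1)\}\le e^{2t}$. By Doob's inequality, (iii) fails with probability at most $2Ke^{-K^4+2K^3}$. Altogether, $P(G_K^c)\le e^{-s_K}$ for large $K$.

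Let $\Lambda_0$ be the symmetric set of all the numbers
\[
\sum_{k\le K^{3/2}}y_k\Bigl(b_{j(k)}-\frac1k\Bigr)+\sum_{l\le K}z_lh_l
\]
with integer coefficients satisfying $|y_k|\le K^4$ and $|z_l|\le K^4(\sqrt{1+a_l}+C_1e^{dg_l})$. By \eqref{e:blocks}, $\sqrt{1+a_l}\le e^{d_*g_l+o(l)}$. Since $d_*\le d$, we get
\[
\log\#\Lambda_0\le O(K^{3/2}\log K)+\sum_{l\le K}\bigl(dg_l+o(l)\bigr)=ds_K+o(s_K).
\]

Let $\Delta$ be the total variation of $\sum_{l>K}h_lN_l$ on $[0,K^3]$. By \eqref{e:V},
\[
E\Delta=2K^3\sum_{l>K}a_lh_l\le2K^3V(h_K)=e^{-s_K+o(s_K)}.
\]
Before time $T$ all jumps have absolute size at most $b$. On $G_K$, inequalities \eqref{e:digits} and \eqref{e:digitbound} therefore give
\[
\dist(\xi_t,\Lambda_0)\le K^4h_K+\Delta,\qquad t<T .
\]
By \eqref{e:stop}, $\zeta_b$ belongs to the closure of $\{-\xi_t,\ b-\xi_t:\ t<T\}$. Thus on $G_K$ it lies within the same distance of $\Lambda=\Lambda_0\cup(b+\Lambda_0)$. Off $G_K$ it lies within distance $b$ of $0\in\Lambda$. Theorem \ref{t:rep} and Jensen's inequality yield
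\[
Q_b(u)\le e^{ds_K+o(s_K)}+u\,e^{-s_K/2+o(s_K)}.
\]
Choose $K$ so that $(d+1/2)s_K\sim\log u$. Theorem \ref{t:quant} gives $\overline\gamma(b)\le\gamma(b)$.

\smallskip
\emph{Step 4: all intervals.} We have shown that $\underline\gamma=\overline\gamma=\gamma$ on the dense set $\{b_i\}$. Every other point is a continuity point of $\gamma$. The monotonicity in Theorem \ref{t:lower} extends the equality to those points.
\end{proof}

\begin{remark}\label{r:smooth}
Let $R\in\cR(\phi,A)$, with any value of $\theta$. If $R''$ has a nonzero absolutely continuous part on $(0,b)$, then so does $\nu_b$, by Lemma \ref{l:large}. Proposition \ref{p:ac} then gives $\Psi_b(u)\asymp n(u)$. An exponent below $2/3$ therefore requires $R''$ to be singular on $(0,b)$.
\end{remark}

\begin{remark}
By Proposition \ref{p:ac}, the measure $\nu_b$ in Theorem \ref{t:construct} is singular whenever $\gamma(b)<2/3$, although it has full support. By \cite[Theorem 4.1]{WCS} and \cite[Theorem 2.3]{HN}, it is the limit law of the location of the minimum, given that the minimum is high. That limit law can thus be singular for a strictly convex covariance.
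\end{remark}

\section{Examples}\label{sec:examples}

We finish with two families of moduli. Multiplying $R$ by a constant only rescales $u$, so the normalization of the lower constant in $\cR(\phi,A)$ is immaterial. The first family is the one considered in \cite{WCS}.

\begin{example}
Suppose that \eqref{e:convex} holds and that $V(h)\asymp h^{2\beta}$ with $0<\beta<1/2$. Then $\phi(s)=(1-2\beta)s$ and $\theta=\infty$, so Theorem \ref{t:rigid} gives
\[
\Psi_b(u)\asymp u^{1/(1+\beta)}
\]
with no further assumption on $R$. For $R(t)=\exp\{-|t|^\alpha\}$, $0<\alpha<1$, the correction is therefore of order $u^{2/(2+\alpha)}$. This completes the one-sided estimate in the last example of \cite{WCS}.

If instead $V(h)\sim h$, then $\phi=0$ and $\gamma_*=0$. By Theorem \ref{t:construct}, one such process has $\Psi_b(u)=u^{o(1)}$ for $b\le1$ and $\Psi_b(u)=u^{2/3+o(1)}$ for $b>1$. Another has the exponent $2b/(3b+3)$ for every $b>0$. Both satisfy
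\[
-\log P\Bigl(\max_{[0,b]}|X|<\vep\Bigr)\asymp\vep^{-2}\qquad\text{for every }b>0 .
\]
More generally, the order $1/\omega^{-1}(\vep^2)$ in \eqref{e:ball} is exact throughout $\cR(\phi,A)$. To see this, apply \eqref{e:lnd} on a grid whose mesh $h$ satisfies $V(h)=e^2\vep^2$.
\end{example}

The second family locates the transition between these two behaviours.

\begin{example}
Let $\omega(h)=h\exp\{c(\log1/h)^a\}$ with $c>0$ and $0<a<1$. Then $\theta=0$ for $a<1/2$, $\theta=c^2/2$ for $a=1/2$, and $\theta=\infty$ for $a>1/2$. For $a<1/2$ every nondecreasing exponent function with values in $[0,2/3]$ occurs, even if we require $V\sim\omega$. For $a>1/2$ the relation $V\asymp\omega$ forces $\Psi_b(u)\asymp n(u)$.

For $a=1/2$ the answer depends on $A$. If $A<e^{c^2/4}$, in particular if $V\sim\omega$, then
\[
\Psi_b(u)\asymp u^{2/3}\exp\Bigl\{\frac c3\sqrt{\tfrac23\log u}\Bigr\}.
\]
If $A\ge e^{c^2/4}$, the possible exponents fill exactly the interval
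\[
\Bigl[\frac{c^2}{c^2+2\log A},\ \frac23\Bigr].
\]
At $A=e^{c^2/4}$ our results determine the exponent $2/3$, but not the order of $\Psi_b$ up to constant factors.
\end{example}

\end{document}
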